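## ON THE UNIFORM CONVERGENCE OF GENERALIZED SIMULATED ANNEALING WITH TIME-DEPENDENT COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the law $m_t$ of a continuous-time inhomogeneous Markov process on a finite set follows its instantaneous invariant measure $\pi_t$, in the sense that $m_t/\pi_t\to1$ at every state. This implies convergence in relative entropy. We first prove that it is enough for infinitely many relaxation times to elapse and for the oscillation of $\log\pi_t$ during one of them to tend to zero. No smoothness or bounded variation is needed, and the condition is the best possible in terms of $\pi_t$ and a lower bound on the conductance. This weakens the hypotheses and strengthens the conclusion of the main theorem of Del Moral and Miclo. We then give each subset $A$ its own clock and show that $m_t/\pi_t\to1$ forces $\pi_t(A)$ to vary slowly on that clock. If the equilibrium flows vary slowly up to constant factors, this condition is also sufficient. It allows parts of the landscape to move much faster than the process relaxes.

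**Key words.** simulated annealing, time-inhomogeneous Markov processes, conductance, stochastic optimization

**AMS subject classifications.** 60J27, 90C15

**Introduction.** Consider a Markov process $(X_t)_{t\ge0}$ on a set $E$ of $n\ge2$ points. Throughout, its jump rates $Q_t(x,y)$, $x\ne y$, are deterministic, measurable and locally bounded in $t$, and irreducible for each $t$. We write $m_t$ for the law of $X_t$ and $\pi_t$ for the invariant probability of $Q_t$. The leading example is generalized simulated annealing, in which

$$
k^{-1}q(x,y)e^{-\beta_tV_t(x,y)}\le Q_t(x,y)\le k\,q(x,y)e^{-\beta_tV_t(x,y)} \tag{1}
$$

for an irreducible kernel $q$, a constant $k\ge1$, and measurable inverse temperatures $\beta_t\ge0$ and costs $V_t\ge0$.

Del Moral and Miclo [3, Theorem 1] treat continuously differentiable rates with $\beta_t=K^{-1}\log t$ and $K>c$. Here $c$ is read, as in their proof, as an upper bound for the critical height of $V_t$ at large times. Their hypotheses, numbered (6), (7), and (10) there, imply

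$$
\max_{x\in E}\Big|\frac{d}{dt}\log\pi_t(x)\Big|=o\big(t^{-c/K}/\log t\big), \tag{2}
$$

and they conclude that the relative entropy $\operatorname{Ent}_{\pi_t}(m_t)$ tends to $0$. Condition (2) bounds a derivative, and it subjects every state to the slowest time scale of the system. We remove each of these restrictions and obtain the stronger conclusion

$$
e_t:=\max_{x\in E}\Big|\frac{m_t(x)}{\pi_t(x)}-1\Big|\longrightarrow0. \tag{3}
$$

Indeed, $\log u\le u-1$ gives $\operatorname{Ent}_{\pi_t}(m_t)\le e_t^2$.

For time-independent costs, exact cooling conditions for reaching the ground states are due to Hajek [9] and Tsitsiklis [17]. Entropy convergence is due to Miclo [14], and state-by-state asymptotics for smooth schedules to Chiang and Chow [1]. Frigerio and Grillo [7] and Löwe [13] extend the method of Holley and Stroock [11] to reversible models with time-dependent energy. Spectral estimates, as in Deuschel and Mazza [4], already dispense with the logarithm in (2), so that gain is not claimed as new. These functional methods, like the recent tracking bound of Costa et al. [2], add up the increments of $\pi_t$ and therefore need a bound on its variation. Gelfand and Mitter [8] and Robini and Reissman [15] prove convergence to the minima for energies that approach a fixed one. Saloff-Coste and Zúñiga [16, Problem 4.1] ask, in discrete time, whether a perturbed chain stays near a measure to which all its invariant measures are close. Proposition 1 below is a continuous-time result of that kind.

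In section 1.1 we replace (2) by a condition on the oscillation of $\log\pi_t$ (Theorem 1). In section 1.2 we replace the single time scale by one scale for each subset of $E$. The resulting condition is always necessary for (3), and it is sufficient under a regularity hypothesis on the order of magnitude of the flows (Theorem 2). An example shows that this hypothesis cannot simply be dropped. The necessity statements concern (3), and not the weaker convergence in entropy. Section 2 applies the two theorems to the model (1), to genetic algorithms, and to mean cost optimization.

Following the mass of the level sets of a density is an idea of Lovász and Simonovits [12]; see also Hendrickx and Tsitsiklis [10]. Sorting states by the limits of ratios of rates is standard in metastability; see Freidlin and Koralov [5]. To our knowledge, the norm constructed in section 1.1 and the two theorems are new.

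**1. General results.** Assumption (1) is not used in this section. A *cut* is a nonempty proper subset of $E$. Put $g_t=m_t/\pi_t$, $J_t(x,y)=\pi_t(x)Q_t(x,y)$, and, for $A\subset E$,

$$
\Phi_t(A)=\sum_{x\in A,\,y\notin A}J_t(x,y),\qquad v_t(A)=\min\big(\pi_t(A),\pi_t(A^c)\big).
$$

We call $\Phi_t(A)$ the *flow* of $A$. Invariance gives $\Phi_t(A)=\Phi_t(A^c)$, so $\Phi_t(A)/v_t(A)$ is locally bounded for each cut. For almost every $t$, the forward equation reads

$$
\frac{d}{dt}m_t(A)=\sum_{x\in A,\,y\notin A}\big(J_t(y,x)g_t(y)-J_t(x,y)g_t(x)\big).
$$

It follows that, for every cut,

$$
\frac{d}{dt}m_t(A)\le-\Phi_t(A)\Big(\min_Ag_t-\max_{A^c}g_t\Big),\qquad\Big|\frac{d}{dt}m_t(A)\Big|\le2e_t\Phi_t(A). \tag{4}
$$

The supremum norm is denoted by $\|\cdot\|$. We write $f\asymp f'$ when $f/f'$ stays between two positive constants.

**1.1. Convergence under an oscillation condition.** Fix a positive measurable lower bound $\lambda$ for the conductance:

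$$
\lambda_t\le\min_{A\text{ a cut}}\frac{\Phi_t(A)}{v_t(A)},\qquad\Lambda_t=\int_0^t\lambda_s\,ds. \tag{5}
$$

By a relaxation time we mean a period during which $\Lambda$ increases by one.

By (4), the mass of $A$ decreases whenever the density on $A$ exceeds the density on $A^c$. We look for a norm whose extremal cuts always display such a gap, even at states of very small mass.

LEMMA 1. *Let $w$ be a positive probability on $E$. There is a function $d$ on the subsets of $E$ such that $d(A)=d(A^c)$,*

$$
\tfrac12\min(w(A),w(A^c))\le d(A)\le2^n\min(w(A),w(A^c)), \tag{6}
$$

*and, whenever $x\in A$ and $y\notin A$,*

$$
\frac{d(A)-d(A\setminus\{x\})}{w(x)}-\frac{d(A\cup\{y\})-d(A)}{w(y)}\ge1. \tag{7}
$$

*Proof.* Label the states $1,\dots,n$ so that $w_1\ge\dots\ge w_n$, and put $\sigma_i=w_i+\dots+w_n$. Define $\psi_n,\dots,\psi_1$ successively by

$$
\sigma_i\psi_i=1+\sum_{j>i}w_j\psi_j.
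$$

For $i<n$ we have $\sigma_i\psi_i=(\sigma_{i+1}+w_{i+1})\psi_{i+1}\le\sigma_i\psi_{i+1}$. Hence $1\le\psi_1\le\dots\le\psi_n$. Downward induction gives $w_i\psi_i\le2^{n-i}$. Set

$$
d(A)=\sum_{i\in A,\,j\notin A}w_iw_j\psi_{i\wedge j}.
$$

Then $w(A)w(A^c)\le d(A)\le w(A)\sum_jw_j\psi_j\le 2^nw(A)$, and (6) follows by symmetry.

Let $\epsilon_z=-1$ on $A$ and $\epsilon_z=1$ on $A^c$, and put $i=x\wedge y$. The left side of (7) equals

$$
(w_x+w_y)\psi_i+\sum_{z\ne x,y}\epsilon_zw_z(\psi_{x\wedge z}-\psi_{y\wedge z}).
$$

The terms with $z<i$ vanish. For $z>i$, both $\psi_{x\wedge z}$ and $\psi_{y\wedge z}$ lie in $[\psi_i,\psi_z]$. The expression is therefore at least

$$
w_i\psi_i-\sum_{z>i}w_z(\psi_z-\psi_i)=\sigma_i\psi_i-\sum_{z>i}w_z\psi_z=1.\qquad\square
$$

PROPOSITION 1. *Let $w$ be a positive probability such that $\|w/\pi_r-1\|\le\delta\le2^{-n-2}$ for all $r\in[s,t]$. Then*

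$$
\Big\|\frac{m_t}{w}-1\Big\|\le2^{n+2}\delta+2^{n+1}\exp\big(-2^{-n-2}(\Lambda_t-\Lambda_s)\big)\Big\|\frac{m_s}{w}-1\Big\|.
$$

*Proof.* Put $h_r=m_r/w$ and

$$
N_r=\max_{A\text{ a cut}}\frac{m_r(A)-w(A)}{d(A)}.
$$

Singletons and their complements, together with (6), give the first of the inequalities

$$
2^{-n}\|h_r-1\|\le N_r\le2\|h_r-1\|. \tag{8}
$$

The second follows from $|m_r(A)-w(A)|\le\|h_r-1\|\min(w(A),w(A^c))$.

Let $A$ attain the maximum, and let $x\in A$ and $y\notin A$. The bound $m_r(B)-w(B)\le N_rd(B)$ holds for every $B\subset E$, with equality at $A$. Taking $B=A\setminus\{x\}$ and $B=A\cup\{y\}$ and using (7), we get

$$
h_r(x)-h_r(y)\ge N_r.
$$

Moreover $\|g_r-h_r\|\le\delta(1+2^nN_r)\le\delta+N_r/4$. Thus

$$
\min_Ag_r-\max_{A^c}g_r\ge\tfrac12(N_r-4\delta).
$$

Since $\pi_r\ge w/2$, we also have $\Phi_r(A)\ge2^{-n-1}\lambda_rd(A)$.

The function $N$ is a maximum of finitely many locally Lipschitz functions. Almost everywhere, its derivative is that of any function attaining the maximum. By (4),

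$$
\frac{dN_r}{dr}\le-2^{-n-2}\lambda_r(N_r-4\delta)\qquad\text{a.e. on }\{r:N_r>4\delta\}.
$$

Hence $N_t\le4\delta+N_s\exp(-2^{-n-2}(\Lambda_t-\Lambda_s))$, and (8) gives the result. $\square$

*Remark.* The coefficient $2^{n+2}$ of $\delta$ is optimal up to a factor $16$. The construction imitates a cascade of voltage doublers.

Let $P^\kappa_{xy}$ be the kernel that redistributes the mass of $\{x,y\}$ in the proportions $w(x):\kappa w(y)$ and fixes the other states. For $\kappa=1+\delta$, it is a limit of transition matrices allowed in Proposition 1. To see this, obtain $\pi$ by multiplying $w(y)$ by $\kappa$ and normalizing. Use the rates $Q(z,z')=\pi(z')$ within $\{x,y\}$ and $\varepsilon\pi(z')$ elsewhere during a time $\varepsilon^{-1/2}$, and let $\varepsilon\to0$.

Let $\Gamma_n(\kappa)$ be the supremum of $\|wP/w\|$ over positive weights $w$ on $n$ points and finite products $P$ of such kernels. Letting $w(y)\to0$ shows that $\Gamma_2(\kappa)\ge\kappa$. With one additional state $z$, the powers of $P^\kappa_{xz}P^\kappa_{zy}$ converge to the redistribution on $\{x,z,y\}$ in the proportions $w(x):\kappa w(z):\kappa^2w(y)$. As $w(z)\to0$, this acts on the other states as $P^{\kappa^2}_{xy}$. Hence $\Gamma_n(\kappa)\ge\Gamma_{n-1}(\kappa^2)$, and

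$$
\Gamma_n(1+\delta)\ge(1+\delta)^{2^{n-2}}\ge1+2^{n-2}\delta.
$$

We now let the reference measure move. Define

$$
\omega_t=\sup\big\{\|\log(\pi_s/\pi_t)\|:\ 0\le s\le t,\ \Lambda_t-\Lambda_s\le1\big\}.
$$

THEOREM 1. (i) *There is a constant $C$, depending only on $n$, such that if $\omega=\sup_{s\le r\le t}\omega_r\le1/C$, then*

$$
e_t\le C\omega+C\exp\big(-(\Lambda_t-\Lambda_s)/C\big)\,e_s. \tag{9}
$$

*In particular, (3) holds for every initial law provided that*

$$
\Lambda_t\to\infty\qquad\text{and}\qquad\omega_t\to0. \tag{10}
$$

(ii) *Conversely, let $(\pi_t)$ be a measurable path of positive probabilities, and let $\lambda$ be positive, measurable and locally bounded. Suppose that (3) holds for every initial law and all rates that have invariant measures $\pi_t$ and satisfy (5). Then (10) holds.*

*Proof.* (i) Choose an integer $R$ with $2^{n+1}\exp(-2^{-n-2}R)\le1/4$. Put $\delta=2R\omega$, which is at most $2^{-n-2}$ if $C$ is large.

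Let $s\le r\le u\le t$ with $\Lambda_u-\Lambda_r\le R$, and take $w=\pi_u$. On $[r,u]$ we have $\|\log(\pi_\cdot/w)\|\le R\omega$. So both $\pi_\cdot/w$ and $w/\pi_\cdot$ are within $\delta$ of $1$, and $\|m_r/w-1\|\le2e_r+\delta$. Proposition 1 gives

$$
e_u\le2^{n+3}\delta+2^{n+2}e_r,\qquad\text{and}\qquad e_u\le2^{n+3}\delta+\tfrac12e_r\quad\text{if }\Lambda_u-\Lambda_r=R.
$$

Divide $[s,t]$ into one interval of $\Lambda$-length less than $R$, followed by intervals of $\Lambda$-length $R$. Iterating yields (9). Under (10), let $t\to\infty$ and then $s\to\infty$ to obtain (3).

(ii) The rates $Q_t(x,y)=2\lambda_t\pi_t(y)$ satisfy (5), and their forward equation is $dm_t/dt=2\lambda_t(\pi_t-m_t)$. The difference of two solutions is proportional to $\exp(-2\Lambda_t)$, so (3) forces $\Lambda_t\to\infty$. Furthermore,

$$
\frac{d}{dt}\log m_t(x)=2\lambda_t\big(1/g_t(x)-1\big)=o(\lambda_t).
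$$

Since $\log m_t-\log\pi_t\to0$, we get $\omega_t\to0$. $\square$

**1.2. A necessary and sufficient condition.** Theorem 1 is exact when only $\pi_t$ and $\lambda_t$ are known. A particular process may do much better, because most of its cuts relax faster than the slowest one. Define the *clock* of a cut $A$ by

$$
\theta_t(A)=\int_0^t\frac{\Phi_s(A)}{v_s(A)}\,ds.
$$

It is continuous and strictly increasing, and $A^c$ has the same clock.

DEFINITION 1. *A positive function $f$ is slow for $A$ if $f(s)/f(t)\to1$ whenever $s,t\to\infty$ with $\theta_t(A)-\theta_s(A)$ bounded.*

Our criterion and our regularity hypothesis are the following.

$(\mathcal S)$ For every cut $A$, the function $t\mapsto\pi_t(A)$ is slow for $A$.

$(\mathcal R)$ There is a positive continuous function $\rho$ with $\int_0^\infty\rho=\infty$ such that, for every cut $A$, we have $\Phi_t(A)\asymp\rho(t)f_A(t)$ for large $t$, with $f_A$ slow for $A$.

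One can often take $\rho=1$. Multiplying the rates by arbitrary measurable factors, bounded away from $0$ and $\infty$, does not affect $(\mathcal R)$. This follows from the tree formula recalled in section 2.1.

THEOREM 2. *If (3) holds for some initial law, then $(\mathcal S)$ holds. Under $(\mathcal R)$, conversely, $(\mathcal S)$ implies (3) for every initial law.*

We first collect the consequences of the two conditions that the proof will use.

LEMMA 2. *Assume $(\mathcal S)$, and $(\mathcal R)$ with $\rho=1$. There is a constant $\kappa$ such that the following holds for every cut $B$.*

(i) *Let $r_l\to\infty$ and $|s_l-r_l|=O\big(v_{r_l}(B)/\Phi_{r_l}(B)\big)$. Then $s_l\to\infty$, $\pi_{s_l}(B)\sim\pi_{r_l}(B)$, $\pi_{s_l}(B^c)\sim\pi_{r_l}(B^c)$, and, for large $l$,*

$$
\kappa^{-1}\le\Phi_{s_l}(B)/\Phi_{r_l}(B)\le\kappa.
$$

(ii) *There is a locally Lipschitz function $t\mapsto\mu_t(B)$ with $\mu_t(B)\sim\pi_t(B)$ and $\frac{d}{dt}\mu_t(B)=o(\Phi_t(B))$.*

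*Proof.* If $\theta_t(B)$ were bounded, $f_B$ would have a positive limit. This is impossible, since $d\theta_t(B)/dt\ge\Phi_t(B)$. Hence $\theta_t(B)\to\infty$.

Fix $R$ and consider the interval $\{s:|\theta_s(B)-\theta_r(B)|\le R\}$. Its left end tends to infinity with $r$. On it, the masses of $B$ and $B^c$ are uniformly equivalent to their values at $r$. For large $r$ we also have $\kappa^{-1}\le\Phi_s(B)/\Phi_r(B)\le\kappa$ there, with $\kappa$ depending only on the constants in $(\mathcal R)$. The interval therefore extends at least $Rv_r(B)/(2\kappa\Phi_r(B))$ on each side of $r$. As $R$ is arbitrary, (i) follows.

For (ii), let $\xi_t$ equal $\log(\pi_t(B)/\pi_t(B^c))$ when $\theta_t(B)$ is an integer, and let it be affine in $\theta_t(B)$ in between. By $(\mathcal S)$, the interpolation error tends to $0$ and $d\xi_t/dt=o(\Phi_t(B)/v_t(B))$. Put $\mu_t(B)=(1+\exp(-\xi_t))^{-1}$. Then $\mu_t(B)\sim\pi_t(B)$ and $1-\mu_t(B)\sim\pi_t(B^c)$. The derivative is $\mu_t(B)(1-\mu_t(B))\,d\xi_t/dt=o(\Phi_t(B))$. $\square$

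The functions $\mu_t(B)$ need not be additive in $B$.

*Proof of Theorem 2.* If $e_t\to0$, then (4) gives, for almost every large $t$,

$$
\Big|\frac{d}{dt}\log m_t(A)\Big|\le\frac{2e_t}{1-e_t}\,\frac{d\theta_t(A)}{dt}.
$$

So $m_t(A)$ is slow for $A$, and so is $\pi_t(A)\sim m_t(A)$.

For the converse, change time by $t\mapsto\int_0^t\rho$. This preserves the clocks and the conclusion, so we may assume $\rho=1$. By $(\mathcal S)$ applied to singletons, there is a $t_0$ such that

$$
M_t=\sup_{t_0\le s\le t}\|g_s\|
$$

is finite for all $t\ge t_0$. It suffices to prove

$$
\max g_t-\min g_t=o(M_t). \tag{11}
$$

Indeed, $\min g_t\le1\le\max g_t$. So (11) gives $\|g_t\|\le1+M_t/2$ for large $t$, which shows that $M_t$ is bounded. Then (11) gives (3).

We shall use the inequalities

$$
\Phi_t(A\cup B),\ \Phi_t(A\triangle B)\le\Phi_t(A)+\Phi_t(B),\qquad v_t(A\triangle B)\le v_t(A)+v_t(B). \tag{12}
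$$

Those for $\Phi_t$ follow from $2\Phi_t(A)=\sum_{x\ne y}J_t(x,y)|1_A(x)-1_A(y)|$. For the last one, replace $A$ and $B$ by their complements if necessary, so that both have mass at most $1/2$.

*Step 1: choice of an extremal sequence.* Call a *defect* a pair of states $x_0,y_0$ together with a sequence $t_l\to\infty$ having two properties:

- The ratio $|g_{t_l}(x_0)-g_{t_l}(y_0)|/M_{t_l}$ is bounded away from $0$.
- With $\varphi_l=\min\{\Phi_{t_l}(A):x_0\in A,\ y_0\notin A\}$, the ratio $\Phi_{t_l}(B)/\varphi_l$ has a limit in $[0,\infty]$ for every $B\subset E$.

Suppose that (11) fails. Then a defect exists, by passing to a subsequence. Let $\mathcal B$ consist of the sets for which the above limit is finite, and $\mathcal B_0$ of those for which it is zero. By (12), both are algebras. The algebra $\mathcal B$ separates $x_0$ from $y_0$, and $\mathcal B_0$ does not.

Among all defects, choose one for which $\mathcal B$ has the largest cardinality. Passing to a subsequence leaves both algebras unchanged. We may therefore assume that all ratios of $\pi_{t_l}$-masses of nonempty sets converge in $[0,\infty]$, and that the order of these masses does not depend on $l$.

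Let $D_0$ be the atom of $\mathcal B_0$ containing $x_0$ and $y_0$. List the atoms of $\mathcal B$ inside $D_0$ as $A_1,\dots,A_\nu$, in order of nonincreasing $\pi_{t_l}$-mass. We have $\nu\ge2$. From now on, asymptotic notation refers to $l\to\infty$, and we write

$$
\varphi=\varphi_l,\qquad M=M_{t_l},\qquad G_r=g_r/M.
$$

Thus $0\le G_r\le1$ for $t_0\le r\le t_l$. For $2\le j\le\nu$ and $R>0$, put

$$
I_j(R)=\big[t_l-R\,\pi_{t_l}(A_j)/\varphi,\ t_l\big].
$$

We shall prove the following assertion by induction on $j$.

$(P_j)$ For every $R$, the oscillation of $G_r$ on $A_1\cup\dots\cup A_j$ tends to $0$, uniformly in $r\in I_j(R)$.

Assertion $(P_\nu)$ at $r=t_l$ contradicts the definition of a defect.

*Step 2: the atoms persist in time.* Fix $j$ and $R$, and write $p=\pi_{t_l}(A_j)$ and $I=I_j(R)$. We have $v_{t_l}(A_j)=p$, because $A_1$ is at least as heavy as $A_j$. Also $\Phi_{t_l}(A_j)\asymp\varphi$, because $A_j\in\mathcal B\setminus\mathcal B_0$. By Lemma 2, $\min I\to\infty$, and uniformly on $I$ we have $\pi_r(A_j)\sim p$, $v_r(A_j)\sim p$, and $\Phi_r(A_j)\asymp\varphi$. More generally, Lemma 2 gives the following rule, which is also valid along subsequences.

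$(*)$ Suppose that $\Phi_{r_l}(B)=O(\varphi)$ and $p=O(v_{r_l}(B))$ for some $r_l\in I$. Then, uniformly on $I$, the masses of $B$ and $B^c$ are equivalent to their values at $r_l$, and the flow of $B$ is eventually within a factor $\kappa$ of its value at $r_l$.

We claim that

$$
\sup_{r\in I}\Phi_r(B)=O(\varphi)\quad(B\in\mathcal B),\qquad\inf_{r\in I}\Phi_r(B)/\varphi\to\infty\quad(B\notin\mathcal B). \tag{13}
$$

Suppose that $\Phi_{r_l}(B)=O(\varphi)$ along a subsequence, with $r_l\in I$. By (12), the flow of $B\triangle A_j$ at $r_l$ is also $O(\varphi)$. Again by (12), along a further subsequence one of $B$ and $B\triangle A_j$ has $v_{r_l}\ge p/3$. By $(*)$, the flow of that set is $O(\varphi)$ throughout $I$, and by (12) so is the flow of $B$. Taking $r_l=t_l$ along an arbitrary subsequence proves the first part of (13). The second part follows by contradiction, since $t_l\in I$.

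Next we claim that, for every atom $S$ of $\mathcal B$,

$$
\sup_{r\in I}\Big(\max_SG_r-\min_SG_r\Big)\to0. \tag{14}
$$

Otherwise, since $M_r\le M$, two states of $S$ and a subsequence of times in $I$ would form a new defect. No set separating these two states belongs to $\mathcal B$. By (13), the minimal separating flow $\varphi'$ of the new defect satisfies $\varphi'/\varphi\to\infty$, and its algebra contains $\mathcal B$. That algebra also contains a set which splits $S$. This contradicts the maximality of $\mathcal B$.

*Step 3: reduction to blocks.* Put $S_0=A_1\cup\dots\cup A_{j-1}$. Statement (14) also holds for $S_0$. For $j=2$ this is because $S_0$ is an atom. For $j>2$ it follows from $(P_{j-1})$, since $I_j(R)\subset I_{j-1}(R)$.

Let $D=E$ if $\pi_{t_l}(D_0^c)=o(p)$, and $D=D_0$ otherwise. In the second case $(*)$ applies to $D$. In both cases,

$$
\sup_{r\in I}\Phi_r(D)=o(\varphi). \tag{15}
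$$

Partition $D$ into *blocks*, namely $S_0$ and the atoms of $\mathcal B$ in $D\setminus S_0$. A block other than $S_0$ is *small* if its $\pi_{t_l}$-mass is $o(p)$, and *large* otherwise. Large blocks lie in $D_0$, and their $\pi_{t_l}$-masses are of order $p$ and at most $p$. The block $A_j$ is large. The following three facts hold uniformly in $r\in I$.

(a) The masses of $S_0$ and of the large blocks are equivalent to their values at $t_l$. This follows from $(*)$.

(b) Every small block $S$ has $\pi_r(S)=o(p)$. Indeed, if $v_{r_l}(S)\ge\varepsilon p$ along a subsequence, then (13) and $(*)$ would contradict smallness at $t_l$. So $v_r(S)=o(p)$, while $\pi_r(S^c)\ge\pi_r(A_j)\sim p$.

(c) If $B\in\mathcal B$ contains a large block and is disjoint from $S_0$, then $\Phi_r(B)\ge\alpha\varphi$ for large $l$, where $\alpha>0$ does not depend on $R$. Indeed, $B$ splits $D_0$, so $\Phi_{t_l}(B)/\varphi$ has a positive limit. Also $p=O(v_{t_l}(B))$, so $(*)$ applies.

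*Step 4: decay of the variance between blocks.* For each block $S$ and $r\in I$, define

$$
h_S=\frac{m_r(S)}{M\mu_r(S)},\qquad\bar h=\frac{\sum_S\mu_r(S)h_S}{\sum_S\mu_r(S)},\qquad\Psi_r=\sum_S\mu_r(S)(h_S-\bar h)^2.
$$

By (14), which holds for all blocks, $G_r(x)=h_S+o(1)$ for $x\in S$. Let $F=h_S-\bar h$ on each block $S$, and $F=0$ outside $D$. Differentiation gives, almost everywhere on $I$,

$$
\frac{d\Psi_r}{dr}=\frac2M\sum_xF(x)\frac{dm_r(x)}{dr}-\sum_S(h_S^2-\bar h^2)\frac{d\mu_r(S)}{dr}.
$$

The last sum is $o(\varphi)$, by Lemma 2(ii) and (13). By the forward equation and the invariance of $\pi_r$, the first term equals

$$
2\sum_{x\ne y}J_r(x,y)\big(G_r(x)-\bar h\big)\big(F(y)-F(x)\big).
$$

Replacing $G_r(x)-\bar h$ by $F(x)$ changes this by $o(\varphi)$, for the following reasons:

- Pairs in the same block, or with both ends outside $D$, contribute nothing.
- Pairs in two different blocks carry a total flow $O(\varphi)$, and the replacement error is $o(1)$.
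- Pairs with exactly one end in $D$ carry a total flow $o(\varphi)$ by (15), and the error is bounded.

Using invariance once more, we obtain

$$
\frac{d\Psi_r}{dr}=-\sum_{x\ne y}J_r(x,y)\big(F(y)-F(x)\big)^2+o(\varphi). \tag{16}
$$

Let $\Delta_r$ be the maximum of $|h_S-h_{S_0}|$ over the large blocks. If $\Delta_r>0$, consider the values of $F$ lying between those on $S_0$ and on a maximizing block. Two consecutive ones differ by at least $\Delta_r/n$. The corresponding level set of $F$, or its complement, satisfies the assumptions of (c). Hence the sum in (16) is at least $\alpha\varphi\Delta_r^2/n^2$.

On the other hand, (a) and (b) give

$$
\Psi_r\le\sum_{S\ne S_0}\mu_r(S)(h_S-h_{S_0})^2\le2np\,\Delta_r^2+o(p).
$$

In particular $\Psi_r\le3np$ for large $l$. With $\alpha'=\alpha/(2n^3)$, we conclude that

$$
\frac{d\Psi_r}{dr}\le-\alpha'\frac{\varphi}{p}\Psi_r+o(\varphi).
$$

Gronwall's lemma yields $\Psi_r\le\big(3n\exp(-\alpha'R/2)+o(1)\big)p$ on $I_j(R/2)$. Both $\mu_r(S_0)$ and $\mu_r(A_j)$ are at least $(1-o(1))p$, so $\Psi_r\ge p(h_{A_j}-h_{S_0})^2/3$ for large $l$. For every $R_0\le R/2$, we therefore have

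$$
\limsup_{l\to\infty}\ \sup_{r\in I_j(R_0)}(h_{A_j}-h_{S_0})^2\le9n\exp(-\alpha'R/2).
$$

The constant $\alpha'$ does not depend on $R$, so we may let $R\to\infty$. Together with (14) for $S_0$ and $A_j$, this proves $(P_j)$, and hence the theorem. $\square$

*Remark.* Hypothesis $(\mathcal R)$ cannot be omitted, even if all clocks diverge. Let $E=\{1,2,3\}$ and $t\ge1$, with no jumps between $1$ and $3$. Put $Q_t(x,2)=t^{-1/2}Q_t(2,x)$ for $x=1,3$. On $[2^j,2^{j+1})$, let $(Q_t(2,1),Q_t(2,3))$ equal $(1,t^{-2})$ for even $j$ and $(t^{-2},1)$ for odd $j$. Then $\pi_t$ is proportional to $(1,t^{-1/2},1)$, all clocks diverge, and $(\mathcal S)$ holds.

Start the process from state $1$ at a large time $s$. Since $dm_t(2)/dt\le t^{-1/2}-m_t(2)$, we have $m_t(2)=O(t^{-1/2})$. To reach $3$, the process must make a jump of rate at most $t^{-2}$ or occupy $2$ at one of the times $2^j$. The probability of this is $O(s^{-1/2})$, whereas $\pi_t(3)\to1/2$.

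**2. Applications.** We first express the two theorems in terms of the costs in (1). We then return to the two applications considered in [3].

**2.1. Annealing with time-dependent costs.** The tree formula [6, Chapter 6] states that $\pi_t(x)$ is proportional to the sum, over spanning trees directed toward $x$, of the products of the rates along their arrows. Let $W_t(x)$ be the least $V_t$-cost of such a tree, using only arrows with $q>0$, normalized so that $\min W_t=0$. Under (1), we have $\pi_t(x)\asymp e^{-\beta_tW_t(x)}$, with constants depending only on $q$ and $k$. For a cut $A$, put

$$
H_t(A)=\min_{x\in A,\,y\notin A,\,q(x,y)>0}\big(W_t(x)+V_t(x,y)\big),\qquad c_t(A)=H_t(A)-\min_AW_t-\min_{A^c}W_t.
$$

One of the last two minima is zero, so

$$
\Phi_t(A)\asymp e^{-\beta_tH_t(A)},\qquad\Phi_t(A)/v_t(A)\asymp e^{-\beta_tc_t(A)}. \tag{17}
$$

The critical height used in [3] is

$$
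c_t=\max_{x,y}\Big(\min_z\max_i\big(W_t(z_{i-1})+V_t(z_{i-1},z_i)\big)-W_t(x)-W_t(y)\Big),
$$

where $z$ runs over the $q$-admissible paths from $x$ to $y$. Take $x$ and $y$ minimizing $W_t$ on $A$ and on $A^c$. Every path from $x$ to $y$ leaves $A$, so $c_t(A)\le c_t$.

COROLLARY 1. *Assume (1), with $\beta_t=K^{-1}\log t$ and $c_t\le c<K$ for large $t$. If*

$$
\tilde\omega_t:=\sup_{t-t^{c/K}\le s\le t}\|\log(\pi_s/\pi_t)\|\longrightarrow0,
$$

*then (3) holds and $\operatorname{Ent}_{\pi_t}(m_t)\to0$. If $\tilde\omega_t=O(t^{-a})$ for some $a>0$, then $e_t=O(t^{-a})$.*

*Proof.* By (17), for large $t$ we may take for $\lambda_t$ a constant multiple of $t^{-c/K}$. A relaxation time is covered by a bounded number of the windows defining $\tilde\omega$. Hence $\omega_t=O(\sup_{t/2\le r\le t}\tilde\omega_r)$, and Theorem 1 gives (3). For the rate, apply (9) with $s=t/2$. $\square$

Condition (2) gives $\tilde\omega_t=o(1/\log t)$, so Corollary 1 contains Theorem 1 of [3]. The next statement follows at once from Theorem 2 and (17).

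COROLLARY 2. *Assume (1). The clock of a cut $A$ may be replaced by $\int_0^te^{-\beta_sc_s(A)}ds$. If $e^{-\beta_tH_t(A)}$ is slow for $A$ for every cut $A$, then (3) is equivalent to $(\mathcal S)$.*

This hypothesis does not involve the prefactors in (1). It holds, for instance, when the cost is fixed and $\beta_t=K^{-1}\log t$ with $K$ above the critical height.

*Examples.* In each case $Q_t=q\,e^{-\beta_tV_t}$, with $\beta_t=K^{-1}\log t$ for large $t$.

1. *Rough costs.* Let $V_t$ be measurable with $V_t-V=o(1/\log t)$, and let $K$ exceed the critical height of $V$. Denote by $\pi^V_\beta$ the invariant probability of $q\,e^{-\beta V}$. The tree formula shows that $\pi_t/\pi^V_{\beta_t}\to1$ and that $\log\pi^V_\beta$ is Lipschitz in $\beta$. The critical height is continuous in the cost, so Corollary 1 gives $m_t/\pi^V_{\beta_t}\to1$. The derivative assumptions of [3, Corollary 4] are therefore unnecessary.

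2. *A fast-moving state.* On the path $1-2-3-4$, take $q=1/2$ between neighbors and $V_t(x,y)=(U_t(y)-U_t(x))^+$, where
$$
U_t=(0,\,2,\,1,\,4+\sin t^a),\qquad a>0.
$$
The critical height is $1$, and (2) requires $a<1-1/K$. In fact, (3) holds if and only if $K>1$ and $a<1$.

   It suffices to examine the cuts not containing $1$, since their complements have mass tending to $1$. Those containing $3$ have mass $\sim t^{-1/K}$ and flow $\asymp t^{-2/K}$. Their masses are slow exactly when $K>1$. The cuts $\{2\}$ and $\{2,4\}$ have mass $\sim t^{-2/K}$ and clock speed of order $1$, so their masses are always slow. The cut $\{4\}$ has clock speed $1/2$ and mass $\sim\exp(-\beta_t(4+\sin t^a))$, which is slow exactly when $a<1$. When $K>1$ and $a<1$, the same expressions verify $(\mathcal R)$ with $\rho=1$.

3. *Critical cooling.* Let $V$ be fixed, and let $K=\max_Ac(A)>0$. Then (3) holds if and only if every cut with $c(A)=K$ has a zero of $W$ on each side (compare [1]). Indeed, $\pi_t(A)$ is equivalent to a constant times $t^{-\min_AW/K}$. All powers of $t$ are slow for $A$ when $c(A)<K$, and only $t^0$ is slow when $c(A)=K$. If the stated condition holds, the latter cuts have flow $\asymp1/t$, so $(\mathcal R)$ holds with $\rho(t)=1/(1+t)$.

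**2.2. Genetic algorithms and mean cost optimization.** It is shown in [3, section 2.1] that the two mutation-selection kernels studied there satisfy (1) with a fixed cost, and that their logarithmic derivatives in $\beta$ are bounded for large $\beta$. For $\beta_t=K^{-1}\log t$, with $K$ above the critical height $c$, Corollary 1 upgrades the entropy convergence in [3, Theorem 3] to

$$
e_t=O(t^{c/K-1}).
$$

The fitness $f$ may also be replaced, in the selection step, by any measurable $f_t$ with $\|f_t-f\|=o(1/\log t)$. This multiplies every rate, and hence $\pi_t$, by $1+o(1)$, so (3) still holds.

Finally, consider the minimization of $U(x)=\mathbb E\,\mathcal U(Z,x)$, where $Z$ takes finitely many values. In [3, section 2.2], $U$ is estimated at time $t$ by an ergodic average of length a power of $t$. Here we let $U_t$ be the average of $\mathcal U(Z_i,\cdot)$ over the first $N_t$ terms of a sequence of independent copies of $Z$, with $N_t=\lceil(\log t)^b\rceil$ for large $t$ and $b>0$. Let $q$ be symmetric and irreducible. Conditionally on the samples, run the process with rates

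$$
Q_t(x,y)=q(x,y)\exp\big(-\beta_t(U_t(y)-U_t(x))^+\big),
$$

and let $m_t$ be its conditional law. The measure $\pi_t$ is proportional to $e^{-\beta_tU_t}$.

PROPOSITION 2. *Let $\beta_t=K^{-1}\log t$ for large $t$, with $K$ above the critical height of $U$. Suppose that some difference $\mathcal U(Z,x)-\mathcal U(Z,y)$ is not almost surely constant. Then, almost surely, (3) holds if and only if $b>1$. If $b>2$, then (3) also holds almost surely with $\pi_t$ replaced by the Gibbs measure proportional to $e^{-\beta_tU}$.*

*Proof.* Almost surely $U_t\to U$, so $c_t\le c<K$ for some $c$ and all large $t$. On $[t-t^{c/K},t]$, the function $\beta$ changes by $o(1)$, and for large $t$ the sample size changes by at most one. Hence $\tilde\omega_t=o(1)+O(\beta_t/N_t)$, and Corollary 1 applies when $b>1$.

Now let $b\le1$. Put $Y_i=\mathcal U(Z_i,x)-\mathcal U(Z_i,y)$, and let $\bar Y_N$ be the mean of the first $N$ values. When sample $N+1$ is added, $\log(\pi_t(x)/\pi_t(y))$ makes a jump of size

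$$
\frac{\beta_t}{N+1}\,|Y_{N+1}-\bar Y_N|,\qquad\text{where }\beta_t=N^{1/b}/K\ge N/K.
$$

Almost surely these jumps do not tend to $0$. Since $m_t$ is continuous, (3) fails.

For $b>2$, the law of the iterated logarithm gives $\beta_t\|U_t-U\|\to0$ almost surely, which proves the last assertion. $\square$
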